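# A short proof of the partition constrained covering theorem for symmetric crossing supermodular functions

Claude

*Autonomous unpublished manuscript*

**Abstract.** Let $p$ be an integer valued symmetric crossing supermodular set function on $V$, and let $\mathcal P$ be a partition of $V$ with at least two classes. Bernáth, Grappe, and Szigeti [*SIAM J. Discrete Math.*, 31 (2017), pp. 335–382] determined the least number of edges, each joining different classes, needed to cover $p$. A natural lower bound is attained except in three configurations, which need one more edge. We give a short self-contained proof of this theorem in full generality. We start with a cover that ignores the partition and exchange two or three of its edges at a time. The three configurations emerge when no exchange helps.

**Key words.** edge-connectivity augmentation, supermodular function, partition constraint, edge exchange

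**AMS subject classification.** 05C40

## 1. Introduction

Edge-connectivity augmentation asks for the fewest new edges that bring every cut up to a prescribed size. For making a graph $k$-edge-connected, $k\ge2$, Watanabe and Nakamura [9] showed that the answer is half the largest total deficiency of a subpartition, rounded up. When graph edges are added to a hypergraph, a second bound, which counts components, is needed. Bang-Jensen and Jackson [2] proved that these two bounds suffice. Benczúr and Frank [3] extended this to covering a symmetric crossing supermodular function $p$, where the bounds become $\alpha_p$ and $\dim(p)-1$.

Suppose now that each new edge must join different classes of a partition $\mathcal P$. Subpartitions of a single class then give a third bound, $\beta_p$. This constraint was treated for graphs by Bang-Jensen, Gabow, Jordán, and Szigeti [1], and for hypergraphs and set functions by Bernáth, Grappe, and Szigeti [4, 5]. The main theorem of [5] says that, when $\mathcal P$ has at least two classes, the optimum is $\Phi=\max\{\alpha_p,\beta_p,\dim(p)-1\}$, or $\Phi+1$ if a $C_4^*$-, $C_5^*$-, or $C_6^*$-configuration exists. The proof in [5], the only one we know of, runs through about sixty numbered statements.

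We give a much shorter proof that relies on no outside result. The proof in [5] respects the partition throughout and studies the partial solutions at which splitting off gets stuck. We keep a complete cover and minimize its number of edges inside classes. Such an edge, together with an edge avoiding its class, determines a partition of $V$ into four tight sets, and a single lemma (Lemma 11) describes every other edge relative to it. Two further points shorten the argument. One lemma on Boolean algebras (Lemma 2) produces both the $p$-full partitions and the $C_5^*$-structure. Also, the conditions involving $\mathcal P$ are read directly from the cover, so the obstacles of [5], their inheritance, and their comparison with configurations are not needed.

Several ingredients are borrowed, although all are proved here. Fixing the degrees first, and Lemma 3, are due to Frank [7]. The balancing in Lemma 16 follows [1, 5]. Lemma 4 is the usual contraction of tight sets, as in [8]. Theorem 9 is due to Benczúr and Frank. Its proof opens with an argument of Bernáth and Király [6] and then follows the outline of [5, Corollary 28 and Lemma 37], shortened by Lemma 2. The four-set partition is a relative of the $C_4$-obstacle of [1]. The sets in Lemma 8 correspond to the perilous sets of [5], and our three cases parallel [5, Lemmas 57–59].

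Sections 2 and 3 contain the definitions and the uncrossing lemmas. Section 4 studies covers with given degrees. Section 5 chooses the degrees and proves the main theorem, Theorem 20.

## 2. Definitions

**Graphs and set functions.** Let $V$ be a finite set. The *corners* of $X,Y\subseteq V$ form two *opposite* pairs: $X\cap Y$ and $V\setminus(X\cup Y)$, and $X\setminus Y$ and $Y\setminus X$. The sets *cross* if no corner is empty. A set *splits* $A$ if it meets $A$ without containing it.

Graphs have vertex set $V$ and may have loops and parallel edges. An edge *leaves* $X$ if it has exactly one end in $X$, and $d_G(X)$ counts such edges. For disjoint sets, $d_G(X,Y)$ counts the edges between them. We drop the subscript when $G$ is clear. For a partition $\mathcal A$ of $V$, the graph $G/\mathcal A$ is obtained by shrinking each member to a vertex.

Throughout, $p:2^V\to\mathbb Z$ satisfies $p(\emptyset)=0$ and is *symmetric*: $p(X)=p(V\setminus X)$. A set $X$ is *positive* if $p(X)>0$. As in [5], $p$ is *crossing supermodular* in the sense that the first inequality below holds for crossing positive sets. It is trivial for nested sets, so by symmetry all positive $X,Y$ satisfy

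$$p(X)+p(Y)\le p(X\cap Y)+p(X\cup Y)\quad\text{if }X\cap Y\ne\emptyset,\ X\cup Y\ne V,\tag{1}$$

$$p(X)+p(Y)\le p(X\setminus Y)+p(Y\setminus X)\quad\text{if }X\not\subseteq Y,\ Y\not\subseteq X.\tag{2}$$

For the same sets, both inequalities also hold for $p_G=p-d_G$. The *slack* of $G$ is $s=d_G-p$, and $G$ is a *cover* if $s\ge0$. If positive sets $X,Y$ cross, with opposite pairs of corners $C,C'$ and $D,D'$, then counting edges gives, for any graph,

$$s(X)+s(Y)\ge s(C)+s(C')+2d(D,D').\tag{3}$$

Let $\sigma_p$ be the maximum of $\sum_{X\in\mathcal X}p(X)$ over subpartitions $\mathcal X$ of $V$. A partition of $V$ is *$p$-full* if it has at least four members, every union of members other than $\emptyset$ and $V$ is positive, and some member has value 1. The largest size of such a partition is $\dim(p)$, taken to be 0 if there is none. A cover is connected after a $p$-full partition is shrunk, so it has at least $\dim(p)-1$ edges.

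**Degree specifications.** We view $m:V\to\mathbb Z_+$ as a collection of distinguishable *ends*, with $m(v)$ of them placed at $v$. Thus $m(X)$ counts the ends in $X$, and a graph with degrees $m$ is a pairing of the ends. We call $m$ *admissible* if $m(X)\ge p(X)$ for all $X$. In that case $m(V)\ge\sigma_p$. The degrees of a cover are admissible.

**Special sets.** A positive set $X$ is *saturated* if $m(X)=p(X)$. With respect to a cover, a positive set $X$ is *tight* if $s(X)=0$ and *critical* if $s(X)\le1$. Positivity is automatic if $s(X)=0$ and an edge leaves $X$, or if $s(X)\le 1$ and two edges leave $X$.

**Partition constraint.** Fix a partition $\mathcal P$ of $V$ into at least two classes, called *colors*. The color of an end $z$ is $c(z)$. An edge is *monochromatic* if its ends have the same color and *bichromatic* otherwise. A graph is *$\mathcal P$-partite* if all its edges are bichromatic. We call $m$ *balanced* if $m(P)\le m(V)/2$ for all $P\in\mathcal P$. A set $A$ is *$P$-forced* if $A\cap P$ contains a positive set. Every admissible $m$ then has an end in $A\cap P$.

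**Constructions.** The following structures come from [5]. Indices of the sets $A_i$ are cyclic.

**Definition 1.** A *construction* is a partition $\mathcal A$ of $V$ with $\sum_{A\in\mathcal A}p(A)=\sigma_p$ that has one of three forms.

1. A *$C_4^*$-construction* is $\{A_1,\dots,A_4\}$ where, for all $i$:
   - (a) $p(A_i)+p(A_{i+1})-p(A_i\cup A_{i+1})$ is odd;
   - (b) $p(A_{i-1}\cup A_i)+p(A_i\cup A_{i+1})=p(A_{i-1})+p(A_{i+1})$;
   - (c) if all four members have value 1, then $p(A_1\cup A_3)\le0$;
   - (d) $p(A_1)+p(A_3)=p(A_2)+p(A_4)$.
2. A *$C_5^*$-construction* is $\{A_1,\dots,A_4,B_1,\dots,B_t\}$, $t\ge1$, where for all $i,j$,
$$p(A_i)=p(A_i\cup A_{i+1})=p(A_i\cup B_j)=1,\qquad p(B_j)=2,\qquad p(A_i\cup A_{i+2})\le0.$$
3. A *$C_6^*$-construction* is $\{A_1,\dots,A_6\}$ where $p(A_i)=p(A_i\cup A_{i+1})=1$ for all $i$, and $p(A_i\cup A_j)\le0$ for distinct nonconsecutive $i,j$.

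## 3. Preliminaries

### 3.1. Positive sets

Given cyclically ordered disjoint sets $S_1,\dots,S_n$, an *arc* is a union of at least one and at most $n-1$ consecutive ones.

**Lemma 2.** *Let $S_1,\dots,S_n$, $n\ge3$, be disjoint sets with $p(S_i)=1$ and $p(S_i\cup S_{i+1})>0$ for all $i$ modulo $n$. Then the possibly empty set $W=V\setminus\bigcup S_i$ has a partition into* atoms *with the following properties.*

1. *For each arc $I$ and each $X\subseteq W$, we have $p(I\cup X)=1$ if $X$ is a union of atoms, and $p(I\cup X)\le0$ otherwise.*
2. *Every nonempty union of atoms is positive.*
3. *Suppose that $n=4$ and $p(S_1\cup S_3\cup X_0)\le0$ for some union of atoms $X_0$. Then every union of atoms $X$ satisfies $p(S_i\cup S_{i+2}\cup X)\le0$ for all $i$, and $p(X)\ge2$ if $X\ne\emptyset$.*

*Proof.* 1. Suppose that $I\cup X$ is positive. By (1) with a set $S_i\cup S_{i+1}$, extending $I$ by one set to a longer arc does not decrease $p(I\cup X)$. By complementation, neither does passing to a shorter arc. These steps connect all arcs, so $q(X)=\max\{p(I\cup X),0\}$ is independent of $I$. By symmetry $q(X)=q(W\setminus X)$, and $q(\emptyset)=q(W)=1$.

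If $q(X),q(Y)>0$, then (1) for $S_1\cup X$ and $S_1\cup Y$ gives
$$q(X)+q(Y)\le q(X\cap Y)+q(X\cup Y).$$
Taking $Y=W\setminus X$ shows that $q\le1$. Hence the sets with $q=1$ are closed under intersection, union, and complementation in $W$. Take the atoms of this Boolean algebra.

2. For such a union $X$, apply (2) to $S_1\cup X$ and $S_1\cup S_2$.

3. If $S_1\cup S_3\cup X$ were positive, then (1) with $S_1\cup(W\setminus X)$ would make $S_1\cup S_3\cup W$ positive. Then (2) with $S_2\cup(W\setminus X_0)$ would make $S_1\cup S_3\cup X_0$ positive, a contradiction. The statement for $S_2\cup S_4$ follows by complementation. Finally, (1) for $S_1\cup X$ and $S_3\cup X$ gives $p(X)\ge2$. ∎

### 3.2. Saturated sets

Let $m$ be admissible. If saturated sets $X,Y$ are not nested, then (2) shows that $m(X\cap Y)=0$ and $m(X\setminus Y)=p(X\setminus Y)$. So the saturated sets containing an end $z$ form a chain. Let $X_z$ be the smallest one, or $V$ if there is none.

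**Lemma 3.**

1. *Moving $z$ to any vertex of $X_z$ preserves admissibility. If $X_z=V$, so does deleting $z$.*
2. *Let $U$ be a collection of ends with $X_z\neq V$ for all $z\in U$. The maximal sets among these $X_z$ are disjoint, and their $p$-values sum to at least $|U|$.*
3. *Some admissible $m$ has $m(V)=\sigma_p$.*

*Proof.* Only a saturated set that loses $z$ can become violated, which gives 1. If $X_z$ and $X_y$ are not nested, then $X_z\setminus X_y$ is saturated and contains $z$, so the two sets are disjoint. This gives 2. For 3, take an admissible $m$ from which no end can be deleted, and apply 2 to all its ends. ∎

**Lemma 4.** *Let $m$ be admissible, and let $\mathcal A$ be a partition of $V$ into saturated sets.*

1. *A graph with degrees $m$ is a cover if $s\ge0$ on all unions of members of $\mathcal A$.*
2. *Let $z$ be an end in $A\in\mathcal A$, and let $P$ be a color with $X_z\not\subseteq P$. Then $z$ can be moved into $A\setminus P$ so that $m$ stays admissible and every cover with degrees $m$ stays a cover. In particular, if $A$ is not $P$-forced, all its ends can be moved out of $P$ in this way.*

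*Proof.* 1. For $A\in\mathcal A$ we have $d(A)\ge p(A)=m(A)$. So no edge lies inside $A$, $s(A)=0$, and $s\ge0$ on subsets of $A$. Suppose that $s(Z)<0$, with $Z$ splitting as few members as possible. Then $Z$ is positive and splits some $A$. Neither $Z$ nor its complement lies in $A$, so $Z$ crosses $A$. By (3), $s(Z\cup A)\le s(Z)-s(Z\cap A)<0$, contrary to the choice of $Z$.

2. The set $X_z$ is a positive subset of $A$. Apply Lemma 3.1 and part 1. ∎

### 3.3. Tight and critical sets

In this subsection $G$ is a cover. Re-pairing ends preserves the parity of every cut, which gives the following.

**Observation 5.** *If re-pairing the ends of at most three edges destroys the cover, then some critical set is left by exactly two fewer of the new edges than of the old ones.*

**Lemma 6.** *Let $T$ be tight, and let $uv$ be an edge with $u\in T$ and $v\notin T$.*

1. *Every critical set containing $u$ but not $v$ is nested with $T$.*
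2. *If $ab$ is another edge with $a\in T$ and $b\notin T$, then replacing $uv,ab$ by $av,ub$ gives a cover.*

*Proof.* If 1 fails, the two sets cross and $uv$ joins opposite corners, so (3) gives $1\ge2$. If 2 fails, some critical set contains $u,b$ but not $v,a$, contrary to 1. ∎

Let $e=u_1u_3$ and $f=u_2u_4$ be edges. Suppose that there are critical sets $X$ and $Y$ which, of these four ends, contain exactly $u_1,u_2$ and exactly $u_1,u_4$, respectively. Let $A_i$ be the corner of $X,Y$ containing $u_i$. We call $(A_1,A_2,A_3,A_4)$ a *frame* of $e,f$. An edge is *inner* if it lies in one corner, and a *rim* edge if it joins consecutive corners.

**Lemma 7.** *In a frame, the following hold for all $i$.*

1. *$A_i$ is tight, $s(A_i\cup A_{i+1})=1$, and every edge other than $e,f$ is an inner or a rim edge.*
2. *A tight set containing $u_i$ but not $u_{i+2}$ either lies in $A_i$ or contains $V\setminus A_{i+2}$.*
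3. *The only critical set containing $u_i,u_{i+1}$ and neither of $u_{i+2},u_{i+3}$ is $A_i\cup A_{i+1}$. In particular, $e,f$ have only one frame.*

*Proof.* Part 1 follows by applying (3) to both opposite pairs. A set as in 2 is nested with both $A_i\cup A_{i+1}$ and $A_i\cup A_{i-1}$, by Lemma 6.1. So it lies in both or contains both. A set as in 3 gives, together with $A_i\cup A_{i-1}$, another frame. By 1 and 2, each corner of this frame lies in the corresponding $A_j$, so the frames coincide. ∎

Let $g=ab$ be an inner edge in $A_i$, and let $j=i\pm1$. We say that $a$ is *tied* to $u_j$ if some critical set, called a *witness*, contains $a$ and $u_j$ but none of the other four ends of $e,f,g$. The next lemma is stated for $A_1$ and holds for every corner by symmetry.

**Lemma 8.** *Let $g=ab$ be an inner edge in $A_1$, and let $j\in\{2,4\}$.*

1. *A witness tying $a$ to $u_j$ has the form $D\cup A_j$, where $D\subseteq A_1$ is tight and $A_1\setminus D$ is critical.*
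2. *At most one end of $g$ is tied to $u_j$.*
3. *If $a$ is not tied to $u_j$, then replacing $e,f,g$ by $au_j,\ bu_3,\ u_1u_{j+2}$ gives a cover.*
4. *If $a$ is tied to both $u_2$ and $u_4$, then $g,f$ have a frame $(D,A_2,R,A_4)$ with $a\in D\subseteq A_1$ and $u_1\in R$. Moreover, the frame of $e,f$ has no rim edge.*

*Proof.* In parts 1–3 we may take $j=2$.

1. The witness $Z$ crosses $A_1$. Put $D=Z\cap A_1$. By (3), $s(D)+s(Z\cup A_1)\le1$. By Lemma 7, $Z\cup A_1$ equals $A_1\cup A_2$ and has slack 1. So $Z=D\cup A_2$ and $D$ is tight. Inequality (3) for the other opposite pair gives $s(A_1\setminus D)\le1$, and both $e$ and $g$ leave this set.

2. Witnesses for $a$ and for $b$ would give a frame of $f,g$. Their union is the complement of a corner of that frame, hence tight. It contains $u_2$ and $a$ but not $u_4$ or $u_1$, contrary to Lemma 7.2.

3. Otherwise take a set $Z$ from Observation 5, complemented so that $u_3\notin Z$. Suppose that $u_1\in Z$. By Lemma 6.1, $Z\supseteq A_1$ or $Z\subseteq A_1$. In both cases at most two old edges leave $Z$, while a new edge, $bu_3$ or $u_1u_4$ respectively, leaves it. This is impossible, so $u_1\notin Z$. Then $f$ and $g$ leave $Z$ and no new edge does. Hence $u_4\notin Z$, $u_2,a\in Z$, and $b\notin Z$. So $a$ is tied to $u_2$, a contradiction.

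4. The witnesses $D\cup A_2$ and $D'\cup A_4$ give a frame of $g,f$. Its corner $A_2\cup(D\setminus D')$ is tight, so $D\subseteq D'$ by Lemma 7.2 for $e,f$. Likewise $D'\subseteq D$. The frame is therefore as stated, with $R=(A_1\cup A_3)\setminus D$.

Suppose that an edge joins $z\in A_1\cup A_3$ to, say, $A_2$. Then Lemma 6.1 is violated by $A_1$ and $D\cup A_4$ if $z\in D$, by $R$ and $A_1\cup A_4$ if $z\in A_1\setminus D$, and by $R$ and $A_3\cup A_4$ if $z\in A_3$. ∎

## 4. Degree specified version

### 4.1. Covers without the partition constraint

**Theorem 9** (Benczúr and Frank [3]). *If $m$ is admissible and $m(V)=2k$ for an integer $k\ge\dim(p)-1$, then some cover has degrees $m$.*

*Proof.* Form a graph $G$ by pairing some of the ends. Call the remaining ends $w_1,\dots,w_\ell$ *loose*, and let $n(X)$ count those in $X$. Choose $G$ with the most edges subject to $n\ge p_G$; the edgeless graph satisfies this condition. Note that
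$$n(X)-p_G(X)=m(X)-p(X)-2\,|\{\text{edges of $G$ inside }X\}|.\tag{4}$$
If $\ell=0$, we are done. Assuming $\ell>0$, we find a $p$-full partition with at least $k+2$ members.

*Step 1: $p_G\le1$.* Since the edge $w_iw_j$ cannot be added, some set $X_{ij}$ containing $w_i,w_j$ has $p_G(X_{ij})\ge n(X_{ij})-1\ge1$. Its complement also contains a loose end. As $\ell$ is even, $\ell\ge4$.

Let $M=\max p_G$. By symmetry there are disjoint inclusionwise minimal sets $Y,Z$ with $p_G$-value $M$. Take $w_i\in Y$, $w_j\in Z$, and $X=X_{ij}$. If $Y\not\subseteq X$, then
$$p_G(X)+M\le p_G(X\setminus Y)+p_G(Y\setminus X)\le(n(X)-1)+(M-1),$$
a contradiction. So $X$ contains $Y$, and likewise $Z$. Then $M\ge n(X)-1\ge2M-1$, so $M=1$.

*Step 2: a partition with one loose end in each member.* Let $\mathcal Z=\{X:p_G(X)=1\}$. Each member contains a loose end, and the possible choices of $X_{ij}$ are exactly the members whose loose ends are $w_i,w_j$. By (3), if two members cross, then their corners belong to $\mathcal Z$ and no edge joins opposite corners.

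For a third index $h$, the set $X_{ih}$ crosses $X_{ij}$. It cuts $X_{ij}$ into two members of $\mathcal Z$ with one loose end each. Let $V_i$ be a maximal member of $\mathcal Z$ whose only loose end is $w_i$. No member crosses $V_i$, since two corners would have to contain $w_i$. Hence the $V_i$ are disjoint, $X_{ij}$ contains $V_i$ and $V_j$, and the two pieces of $X_{ij}$ lie in $V_i$ and $V_j$. Thus $X_{ij}=V_i\cup V_j$.

Taking unions of $X_{12},\dots,X_{1,\ell-1}$ in turn shows that $V_1\cup\dots\cup V_{\ell-1}\in\mathcal Z$. Its complement is $V_\ell$ by maximality, so the $V_i$ partition $V$. No edge joins $V_i$ and $V_j$, as they are opposite corners of $X_{ih},X_{jh}$. Therefore $p(V_i)=p(V_i\cup V_j)=1$.

Lemma 2 now applies to any three of these sets other than $V_i$. It shows that
$$\mathcal F_i=\{D\subseteq V_i:\ p(D\cup V_j)>0\}$$
is a Boolean algebra on $V_i$ that does not depend on $j\ne i$. Its nonempty members are positive, and $p(D\cup V_j)=1$ for all $D\in\mathcal F_i$.

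*Step 3: each edge is the only edge leaving some member of some $\mathcal F_i$.* Let $ab$ be an edge, say in $V_1$. It cannot be replaced by $aw_2,bw_3$. By (4), up to symmetry, there is a set $X$ with $n(X)\le p_G(X)+1$ that contains $a$ and $w_2$, and that contains $w_3$ if it contains $b$.

Suppose that $X\in\mathcal Z$. Then $n(X)\le2$ and $X$ does not cross $V_1$, so $V_1\subseteq X$. This puts $w_1,w_2,w_3$ in $X$, a contradiction. Hence $p_G(X)=0$, $n(X)=1$, and $b\notin X$. So $X$ is positive and crosses $V_1$.

For $D=X\cap V_1$ we have $p_G(D)\le n(D)=0$, so (1) gives $X\cup V_1\in\mathcal Z$. By Step 2, $X\cup V_1=V_1\cup V_2$, that is, $X=D\cup V_2$. Thus $D\in\mathcal F_1$ and $d(D)=d(X)=p(X)=1$.

*Step 4: the full partition.* Let $\mathcal N$ consist of the atoms of all the $\mathcal F_i$. By Step 3, $G/\mathcal N$ is a forest. It has $k-\ell/2$ edges and at least $\ell$ components, so $|\mathcal N|\ge k+\ell/2\ge k+2$. Every atom is positive and there are $2k$ ends. Hence at least four atoms contain exactly one end, and these have value 1.

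The union of any two atoms is positive. This is known when they lie in the same $V_i$. For $N\subseteq V_i$ and $N'\subseteq V_j$ with $i\ne j$, apply (1) to $N\cup V_j$ and $V_i\cup N'$. Now apply Lemma 2 to three members of $\mathcal N$ of value 1. Parts 1 and 2, with symmetry, show that $\mathcal N$ is $p$-full. This contradicts $\dim(p)\le k+1$. ∎

### 4.2. Covers of constructions

Given a $C_5^*$-construction $\mathcal A$, we call $G$ a *two-path graph* if $G/\mathcal A$ is the disjoint union of an $A_1$–$A_3$ path and an $A_2$–$A_4$ path.

**Lemma 10.** *Let $\mathcal A$ be a construction, and let $m$ be admissible with $m(V)=\sigma_p$. Then all members of $\mathcal A$ are saturated, and some cover has degrees $m$. If $\mathcal A$ is a $C_5^*$-construction, the covers with degrees $m$ are exactly the two-path graphs with degrees $m$.*

*Proof.* Summing over $\mathcal A$ shows that $m(A)=p(A)$ for each member. The members are positive: this is shown below for $C_4^*$ and holds by definition otherwise. By Lemma 4.1, only unions of members need to be checked.

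*The case $C_4^*$.* Put
$$n_i=\tfrac12\bigl(p(A_i)+p(A_{i+1})-p(A_i\cup A_{i+1})-1\bigr).$$
This is a nonnegative integer by admissibility and (a). By (b), $p(A_i)=n_{i-1}+n_i+1>0$. So the ends can be paired into $n_i$ edges between $A_i$ and $A_{i+1}$ for each $i$, one edge between $A_1$ and $A_3$, and one between $A_2$ and $A_4$. Then $s(A_i)=0$, and $A_i\cup A_{i+1}$ is positive with slack 1.

It remains to check $Z=A_1\cup A_3$, which we may assume positive. By (c), some $n_i$ is positive. The corresponding edges join opposite corners of $Z$ and one of $A_1\cup A_2$, $A_1\cup A_4$. So (3) gives $s(Z)+1\ge2$.

*The case $C_5^*$.* Apply Lemma 2 to $A_1,\dots,A_4$. Each $B_j$ is a union of atoms. Hence, for each arc $I$ and each union $X$ of sets $B_j$,
$$p(I\cup X)=1,\qquad p(A_i\cup A_{i+2}\cup X)\le0,\qquad p(X)=2\ \text{ if }X\ne\emptyset.$$
Here $p(X)\le2$ follows from (1) for $X$ and $A_1\cup B_j$, where $B_j\subseteq X$. Up to complementation, these are all the unions of members, and every two-path graph meets these requirements.

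Conversely, let $G$ be a cover with degrees $m$. In $G/\mathcal A$ the $A_i$ have degree 1 and the $B_j$ have degree 2. No component corresponds to a positive set. So there is no cycle and no path between consecutive $A_i$.

*The case $C_6^*$.* Join $A_i$ to $A_{i+3}$ for $i=1,2,3$. Let $Z$ be a union of at most three members. If no edge lies inside $Z$, then $d(Z)=m(Z)\ge p(Z)$. Otherwise, up to symmetry, $Z$ is $A_1\cup A_4$ or $A_1\cup A_2\cup A_4$. The first set is not positive. If the second were, then (2) with $A_2\cup A_3$ would make the first positive. ∎

### 4.3. Monochromatic edges

For the rest of section 4, let $m$ be balanced with $m(V)=2k$. Assume that covers with degrees $m$ exist but that none is $\mathcal P$-partite. Such a cover is *optimal* if it has the fewest monochromatic edges.

A *bad pair* of an optimal cover consists of a monochromatic edge $e=u_1u_3$, whose color we call *red*, and an edge $f=u_2u_4$ with no red end. Every optimal cover has a bad pair, since at most $k$ ends are red.

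Replacing $e,f$ by $u_1u_2,u_3u_4$ or by $u_1u_4,u_2u_3$ reduces the number of monochromatic edges. So neither replacement gives a cover. By Observation 5, *every bad pair has a frame*. Fix an optimal cover $G$, a bad pair $e,f$, and its frame $(A_1,A_2,A_3,A_4)$.

**Lemma 11.** *The following statements hold, as do those obtained by interchanging the indices $1,3$ or $2,4$.*

1. *Every rim edge has a red end in $A_1\cup A_3$ and a nonred end in $A_2\cup A_4$.*
2. *If an inner edge in $A_1$ has a red end, then this end is tied to $u_2$ and $u_4$, and the other end is not red.*
3. *If an inner edge in $A_1$ has no red end, then $c(u_2)\ne c(u_4)$. One of its ends has color $c(u_4)$ and is tied to $u_2$. The other has color $c(u_2)$ and is tied to $u_4$.*
4. *Every inner edge in $A_2$ has a nonred end tied to $u_1$ and $u_3$. If the edge has no red end, the tied end has color $c(u_4)$.*

*Proof.* Let $ab$ be a rim edge with $a\in A_1$ and $b\in A_2$. By Lemma 6.2 we may exchange $a$ with $u_1$, and $b$ with $u_2$. We may also do both, since the corners stay tight. Make the first exchange if $a$ is not red, and the second if $b$ is red. In each of the three cases where something is done, the number of monochromatic edges drops. This proves 1.

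Let $g=ab$ be an inner edge, and suppose that $a$ is not tied to $u_j$, where $A_j$ is next to the corner containing $g$. Write $[\,\cdot\,]$ for the indicator of a statement. Among the three new edges given by Lemma 8.3, the number of monochromatic ones is
$$[c(a)=c(u_j)]+[b\text{ is red}]\quad\text{if $g$ lies in }A_1,$$
$$[a\text{ is red}]+[c(b)=c(u_4)]\quad\text{if $g$ lies in }A_2.$$
By optimality, this count is at least the number of monochromatic edges among $e,f,g$, which is at least 1. By Lemma 8.2, an untied end exists for each $j$. If $g$ were monochromatic, the count would be at most 1 and at least 2. So $g$ is bichromatic.

In 2, taking the red end as $a$ makes the count 0, so this end is tied for both $j$.

In 3, the count is at most 1. So $f$ is bichromatic, and every end not tied to $u_j$ has color $c(u_j)$. Applying this for $j=2$ and $j=4$ gives the statement.

In 4, we can name the ends so that $a$ is not red and $c(b)\ne c(u_4)$. The count is 0, so $a$ is tied for both $j$. If neither end is red and $c(a)\ne c(u_4)$, then $b$ is tied as well, contrary to Lemma 8.2. ∎

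### 4.4. Finding a construction

The next three lemmas cover all possibilities for the inner edges.

**Lemma 12.** *If there is no inner edge, then $\sigma_p=2k$ and the frame is a $C_4^*$-construction.*

*Proof.* By Lemma 7.1, $p(A_i)=d(A_i)$ and $p(A_i\cup A_{i+1})=d(A_i\cup A_{i+1})-1$. There are $k-2$ rim edges, so both sides of (b) and of (d) equal $k$. Hence $\sum p(A_i)=m(V)$, and this must be $\sigma_p$. The number in (a) is $2d(A_i,A_{i+1})+1$. If all corners have value 1, there is no rim edge, so $d(A_1\cup A_3)=0$. This gives (c). ∎

**Lemma 13.** *Suppose that inner edges exist, and that each inner edge in $A_1\cup A_3$ has a red end. Then $\sigma_p=2k$, and there is a $C_5^*$-construction $\{S_1,\dots,S_4,B_1,\dots,B_t\}$ such that:*

- *the ends in $S_1$ and $S_3$ are red;*
- *every $B_j$ has a nonred end;*
- *at most one $B_j$ has no red end.*

*Proof.* By Lemma 11, Lemma 8.4 applies to every inner edge. In particular there is no rim edge, so no edge leaves $U=A_1\cup A_3$. Each edge $g$ in $U$, including $e$, has a frame $(D,A_2,U\setminus D,A_4)$ with $f$. Call $D$ and $U\setminus D$ the *sides* of $g$. By Lemma 7.1, $g$ is the only edge leaving either side, and each side $D$ satisfies
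$$p(D)=p(D\cup A_2)=p(D\cup A_4)=1.\tag{5}$$
The edges in $A_2\cup A_4$ have sides in the same way, with the roles of $e$ and $f$ interchanged.

Let $g\ne g'$ be edges in $U$. Let $D$ be the side of $g$ not containing $g'$, and $D'$ the side of $g'$ not containing $g$. We claim that $D\cap D'=\emptyset$. Otherwise $D\cup D'$ has slack 0, by (3) or because the sets are nested, and $g$ leaves it. Lemma 7.2 for $g,f$ then gives $D'\subseteq D$. But $D'$ contains an end of $g'$ and $D$ does not. This proves the claim, which holds equally in $A_2\cup A_4$.

Let $S_i$ be a minimal side contained in $A_i$. By the claim, an edge inside $S_i$ would have a smaller side. So there is no such edge, and the claim shows that no side splits $S_i$. By (5) and (1) for $S_i\cup A_{i+1}$ and $A_i\cup S_{i+1}$, the set $S_i\cup S_{i+1}$ is positive. Let $B_1,\dots,B_t$ be the atoms given by Lemma 2, and put $\mathcal A=\{S_1,\dots,S_4,B_1,\dots,B_t\}$.

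By Lemma 2.1, each $A_i$ is a union of members of $\mathcal A$. So is each side $D\subseteq U$, since $D\cup A_2$ is positive and meets $\bigcup S_i$ in an arc. The same holds for the other sides. Thus $G/\mathcal A$ is a forest with at least two components, and $k\le t+2$.

Since $p(U)\le d(U)=0$, Lemma 2.3 gives $p(S_i\cup S_{i+2})\le0$ and $p(B_j)\ge2$. Therefore
$$2k\ge\sigma_p\ge\sum_{A\in\mathcal A}p(A)\ge2t+4\ge2k.$$
Equality holds throughout, and $t=k-2\ge1$. With Lemma 2.1, this shows that $\mathcal A$ is a $C_5^*$-construction. By Lemma 10, $G/\mathcal A$ consists of an $S_1$–$S_3$ path through $e$ and an $S_2$–$S_4$ path through $f$.

By Lemma 8.4, the tied end of an inner edge is the one farther from $e$ or $f$ along its path. So Lemma 11.2 shows that the ends in $S_1,S_3$ are red, and that each $B_j$ on the first path has exactly one red end. By Lemma 11.4, each $B_j$ on the second path has a nonred end. If such a $B_j$ has no red end, then neither has the edge leaving it away from $f$.

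Suppose that two sets $B_j$ have no red end. Then, counting $f$, the second path has three edges without red ends. Write them as $a_1b_1,a_2b_2,a_3b_3$, with the ends in this order along the path. For $i<j$, replace $e,a_ib_i,a_jb_j$ by $u_1b_i,\ a_ju_3,\ a_ib_j$. The result is a two-path graph, hence a cover. By optimality, $a_ib_i$ and $a_jb_j$ are bichromatic and $c(a_i)=c(b_j)$. But then $c(a_2)=c(b_3)=c(a_1)=c(b_2)$, a contradiction. ∎

**Lemma 14.** *Suppose that some inner edge in $A_1\cup A_3$ has no red end. Then $k=3$, and there is a $C_6^*$-construction $\{H_1,\dots,H_6\}$ with ends $z_i\in H_i$ such that:*

- *$c(z_i)=c(z_j)$ if and only if $i\equiv j\pmod3$;*
- *each edge set $E_i=\{z_iz_{i+3},\ z_{i-1}z_{i+1},\ z_{i+2}z_{i+4}\}$ is a cover.*

*Proof.* Let $g=ab$ be such an edge, say in $A_1$. By Lemmas 11.3 and 8.1, we may assume that $a$ is tied to $u_2$ by $D\cup A_2$ and $b$ is tied to $u_4$ by $D'\cup A_4$. The critical sets $A_1\setminus D'$ and $A_1\setminus D$ give a frame of $e,g$ in which the corner of $a$ is $D\setminus D'$. Since $D$ is tight, Lemma 7.2 gives $D\cap D'=\emptyset$. Consequently,
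$$\text{in the frame of $e,g$, the corner containing $u_3$ is }V\setminus A_1.\tag{6}$$
This holds for any bad pair and any inner edge in $A_1$ without a red end.

Put
$$(H_1,\dots,H_6)=(D,\ A_1\setminus(D\cup D'),\ D',\ A_4,\ A_3,\ A_2),$$
$$(z_1,\dots,z_6)=(a,u_1,b,u_4,u_3,u_2).$$
The colors $c_i=c(z_i)$ are as stated, by Lemma 11.3. Let $G_i$ be obtained from $G$ by replacing $\{e,f,g\}=E_2$ by $E_i$. By Lemma 8.2–3, each $G_i$ is a cover. It is optimal, because $E_i$ has exactly one monochromatic edge.

The sets $H_j\cup H_{j+1}$ are critical in $G$, and their cuts have the same size in every $G_i$. So the bad pair $z_iz_{i+3},\ z_{i-1}z_{i+1}$ of $G_i$ has a frame $F_i$ with corners $H_{i-1},H_i,H_{i+1}$ and the union of the other three sets. The situation is now invariant under rotations and reflections of the indices.

Suppose that $G$ has a fourth edge $h$. It avoids one of the three colors, say $c_2$. By Lemma 11.1 it is inner in both $F_2$ and $F_5$, so it lies in some $H_j$. By symmetry there are two cases.

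- *$h$ lies in $H_2$.* Apply (6) to $F_2$ and to $F_5$. In the frame of $z_2z_5,h$, the corner containing $z_5$ is then both $V\setminus H_2$ and $V\setminus(H_1\cup H_2\cup H_3)$. This contradicts Lemma 7.3.
- *$h$ lies in $H_1$.* By Lemma 11.4 for $F_2$, an end of $h$ of color $c_3$ is tied to $z_2$. By Lemma 8.1, the witness contains no $z_j$ other than $z_2$. So it has the same slack in $G_1$ and is also a witness in $F_1$. Since $h$ avoids $c_2$, Lemma 11.2–3 for $F_1$ gives an end of $h$ of color $c_1$ tied to $z_2$. This contradicts Lemma 8.2.

Hence $k=3$. Lemma 7.1 gives $p(H_i)=p(H_i\cup H_{i+1})=1$, so $\sigma_p=6$. For distinct nonconsecutive $i,j$, the edge $z_iz_j$ belongs to one of the three covers, so $p(H_i\cup H_j)\le0$. ∎

## 5. Minimization version

### 5.1. Lower bound

Let $OPT(p,\mathcal P)$ be the least number of edges in a $\mathcal P$-partite cover. Put $\alpha_p=\lceil\sigma_p/2\rceil$. Let $\beta_p$ be the maximum of $\sum_{X\in\mathcal X}p(X)$ over subpartitions $\mathcal X$ of a single color. Define
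$$\Phi=\max\{\alpha_p,\ \beta_p,\ \dim(p)-1\}.$$

**Lemma 15.** *$OPT(p,\mathcal P)\ge\Phi$.*

*Proof.* The degrees of a $\mathcal P$-partite cover with $k$ edges are admissible and balanced. So $\sigma_p\le2k$ and $\beta_p\le k$. The bound $k\ge\dim(p)-1$ holds for every cover. ∎

### 5.2. Extension

**Lemma 16.** *For every integer $k\ge\max\{\alpha_p,\beta_p\}$, there is a balanced admissible $m$ with $m(V)=2k$.*

*Proof.* By Lemma 3.3, adding ends if necessary, there is an admissible $m$ with $m(V)=2k$. Choose one that minimizes $\max_P m(P)$, and suppose that $m(P)>k$. Since $\beta_p\le k$ and $P\ne V$, Lemma 3.2 gives an end $z$ in $P$ with $X_z\not\subseteq P$. Move it out of $P$ by Lemma 3.1. Every other color still has at most $k$ ends, so the maximum decreases, a contradiction. ∎

### 5.3. Configurations

Let $P\in\mathcal P$. Following [5], disjoint sets $X_1,X_2$ form a *$P$-pair* if each $X_i\cap P$ has a subpartition whose $p$-values sum to $p(X_i)$. A subpartition is a *$P$-subpartition* if each member contains a subset of $P$ of value 1.

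**Definition 17** ([5]). A *configuration* is one of the following.

1. A *$C_4^*$-configuration* is a $C_4^*$-construction such that $\alpha_p\ge\beta_p$ and $(A_i,A_{i+2})$ is a $P$-pair for some $i$ and $P$.
2. A *$C_5^*$-configuration* is a $C_5^*$-construction such that $\alpha_p\ge\beta_p$ and one of the following holds.
   - *Type 1.* For some $i$ and $P$, the family $\{A_i,A_{i+2},B_1,\dots,B_t\}$ is a $P$-subpartition.
   - *Type 2.* For some $j_0$ and distinct colors $P_1,P_2$, the family $\{A_i,A_{i+2}\}\cup\{B_j:j\ne j_0\}$ is a $P_i$-subpartition for $i=1,2$.
3. A *$C_6^*$-configuration* is a $C_6^*$-construction such that, for some distinct colors $P_1,P_2,P_3$, each $(A_i,A_{i+3})$ is a $P_i$-pair.

**Lemma 18.** *If a configuration $\mathcal A$ exists, then $OPT(p,\mathcal P)>\Phi$.*

*Proof.* By Definition 1, $\sigma_p$ is even. Put $k=\sigma_p/2$. By Lemmas 3.3 and 10, some cover has $k$ edges, so $\dim(p)-1\le k$. In a $C_6^*$-configuration this cover has two ends of each of three colors, so $\beta_p\le2$. In the other cases $\beta_p\le k$ by definition. Thus $\Phi=k$.

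Suppose that $G$ is a $\mathcal P$-partite cover with $k$ edges. For its degrees, every member of $\mathcal A$ is saturated, and so contains no edge.

*The case $C_4^*$.* All $k$ ends in the $P$-pair $A_i\cup A_{i+2}$ lie in $P$. So every edge has exactly one end in this set, and hence joins consecutive members. By (b) and (d),
$$d(A_1\cup A_2)+d(A_2\cup A_3)=k=p(A_1\cup A_2)+p(A_2\cup A_3).$$
Thus $d(A_1\cup A_2)=p(A_1\cup A_2)$. Then $p(A_1)+p(A_2)-p(A_1\cup A_2)=2d(A_1,A_2)$, contrary to (a).

*The case $C_5^*$.* By Lemma 10, $G$ is a two-path graph. For one of its paths and some color $P$, all members on the path are $P$-forced. In type 2, take the path avoiding $B_{j_0}$. This path has more ends in $P$ than it has edges, so one of its edges is monochromatic.

*The case $C_6^*$.* Here $G/\mathcal A$ is a perfect matching. It does not join consecutive members, whose union is positive. Nor does it join opposite members, whose ends have the same color. So it matches $A_1,A_3,A_5$ among themselves, which is impossible. ∎

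**Lemma 19.** *Let $k\ge\Phi$ be an integer. If no $\mathcal P$-partite cover has $k$ edges, then $\sigma_p=2k$ and a configuration exists.*

*Proof.* Take $m$ from Lemma 16. By Theorem 9, the assumptions of section 4.3 hold. So one of Lemmas 12–14 gives a construction, and $\sigma_p=2k$. In particular $\alpha_p=k\ge\beta_p$. The members of the construction are saturated, and all moves of ends below use Lemma 4.2. It remains to verify the conditions on colors.

*The case $C_4^*$.* Let $P$ be the color red. By Lemma 11.1, all ends in $A_1\cup A_3$ are red and all rim edges are bichromatic. If $X_z\subseteq P$ for all these ends $z$, then $(A_1,A_3)$ is a $P$-pair by Lemma 3.2 and admissibility, and we are done.

Otherwise take such an end with $X_z\not\subseteq P$. By Lemma 4.1 we may exchange it with the end of $e$ in its corner, so assume that it belongs to $e$. Moving it out of $P$ makes $e$ bichromatic and affects no other edge. As the resulting cover is not $\mathcal P$-partite, $f$ is monochromatic. So $f,e$ was also a bad pair, and the same argument applies to $A_2\cup A_4$. It cannot make $f$ bichromatic as well, so it yields a configuration.

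*The case $C_5^*$.* Call $B_j$ *mixed* if its two ends have different colors, and call a path *proper* if its edges are bichromatic. *Inserting* a set $B_j$ with ends $b,b'$ into an edge $xy$ means replacing $xy$ by $xb,b'y$ or by $xb',by$. If $B_j$ is mixed and $xy$ is bichromatic, one of these choices gives two bichromatic edges. We use this to prove the following.

> $(*)$ Let $\mathcal B$ be a family of mixed sets $B_j$. Suppose that there is no color $P$ for which $S_i$, $S_{i+2}$, and all members of $\mathcal B$ are $P$-forced. Then, after moving ends within these sets, there is a proper $S_i$–$S_{i+2}$ path whose interior is $\mathcal B$.

Start with the edge joining $S_i$ and $S_{i+2}$. Suppose that it is monochromatic, of color $P$. If $S_i$ or $S_{i+2}$ is not $P$-forced, move its end out of $P$. Otherwise some member of $\mathcal B$ is not $P$-forced; move its ends out of $P$ and insert it. In every case the path is now proper, and the rest of $\mathcal B$ can be inserted one set at a time. This proves $(*)$.

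If $S_i,S_{i+2},B_1,\dots,B_t$ are all $P$-forced for some $i$ and $P$, we have a configuration of type 1. Indeed, the $t+2$ positive subsets of $P$ all have value 1, because $\beta_p\le k=t+2$. Assume from now on that this does not happen.

Then, after moving ends if necessary, there is a proper path $S_1,B_{j_0},S_3$ such that all other $B_j$ are mixed. To see this, use Lemma 13. If some $B_j$ has no red end, take it as $B_{j_0}$. Otherwise all $B_j$ are mixed. In that case choose $j_0$ so that $S_1,S_3,B_{j_0}$ are not all red-forced, and apply $(*)$; note that $S_1$ cannot be forced in any other color.

By Lemma 10, this path cannot be completed to a two-path graph with both paths proper. So $(*)$ shows that $S_2$, $S_4$, and all $B_j$ with $j\ne j_0$ are $P_2$-forced for some color $P_2$. By our assumption, $B_{j_0}$ is not $P_2$-forced. Moving its ends out of $P_2$ gives a proper path $S_2,B_{j_0},S_4$. By $(*)$ again, $S_1$, $S_3$, and all $B_j$ with $j\ne j_0$ are $P_1$-forced for some color $P_1$.

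If $P_1=P_2$, then $\beta_p\ge t+3>k$. So the colors differ. All the positive subsets involved have value 1, since $m(S_i)=1$ and $m(B_j)=2$. This is a configuration of type 2.

*The case $C_6^*$.* The only monochromatic edge of the cover $E_i$ is $z_iz_{i+3}$. So $z_i$ cannot be moved out of its color $P$, and $H_i$ is $P$-forced. The positive subset of $H_i\cap P$ has value $1=p(H_i)$, since $m(H_i)=1$. As this holds for every $i$, we have a configuration. ∎

### 5.4. Main theorem

**Theorem 20** (Bernáth, Grappe, and Szigeti [5, Theorem 71]). *Let $p:2^V\to\mathbb Z$ be symmetric and crossing supermodular with $p(\emptyset)=0$, and let $\mathcal P$ be a partition of $V$ with at least two classes. Then $OPT(p,\mathcal P)=\Phi+1$ if a configuration exists, and $OPT(p,\mathcal P)=\Phi$ otherwise.*

*Proof.* By Lemma 15, $OPT(p,\mathcal P)\ge\Phi$. Since $\sigma_p<2(\Phi+1)$, Lemma 19 with $k=\Phi+1$ gives $OPT(p,\mathcal P)\le\Phi+1$. If a configuration exists, Lemma 18 excludes the value $\Phi$. If none exists, Lemma 19 with $k=\Phi$ shows that $\Phi$ is attained. ∎

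## 6. Conclusion

The minimax theorem of [5] follows from exchanges of at most three edges in a cover that ignores the partition. The frame of a bad pair decides which construction occurs, and a failed attempt to recolor ends turns that construction into a configuration. Since the statement is unchanged, the applications to hypergraph augmentation in [5, section 6] follow as they do there. We have not treated the other results of [5], namely the characterization of the degree specified problem by obstacles and the polynomial algorithm.
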